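# WHICH DUAL REGULARIZATIONS PREVENT OVERPRICING AT EQUILIBRIUM IN ENERGY MARKETS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed bids, a vanishing penalty on the marginal rents in the dual of a market-clearing program selects the smallest clearing price. We ask which penalties keep this property when the bids are in equilibrium. In our model each generator bids one price and one quantity, there is a common price cap equal to the deficit cost, and the reserve created by the penalty belongs to the operator. Equilibria are pure and optimistic. For a single market with inelastic demand and enough capacity, we give a necessary and sufficient condition on the penalty, and show that it also guarantees existence of equilibria. The $\ell_1$ and Tikhonov penalties satisfy it. With three or more generators, no $\ell_r$-norm with $r>1$ does. Among monotone norms, only weighted $\ell_1$-norms work for all loss factors. On nondegenerate networks, every $\ell_1$-regularized equilibrium has a unique multiplier, and the number of withholding generators is at most one plus the number of congested lines. On networks, however, equilibria need not exist.

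**Key words.** equilibrium problems with equilibrium constraints; dual regularization; capacity withholding; energy markets.

**AMS subject classifications.** 90C33, 91A10, 91A65, 91B26

## 1. Introduction.

An electricity auction can be written as an equilibrium problem with equilibrium constraints (EPEC). The generators are the leaders, and they bid prices and quantities. The independent system operator (ISO) is the follower: it solves a linear program and pays the multiplier of the demand constraint. When this multiplier is not unique, the price can exceed every accepted bid. This is called overpricing.

Luna, Sagastizábal, Filiberti, Gabriel and Solodov [8] proposed subtracting a term $\beta h(\lambda)$ from the ISO's dual objective, where $\lambda$ is the vector of marginal rents. In the primal problem, this term gives the ISO a small energy reserve. They proved that for *fixed* bids the price tends to the highest accepted bid as $\beta\to0$, for a large class of penalties $h$ [8, Theorem 4.3].

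Bids, however, react to the regularization. We therefore ask: *for which penalties are the equilibria of the regularized EPEC free of overpricing?*

The answer depends on a feature that plays no role for fixed bids. Since the penalty acts on rents, a leader can change the reserve by changing its price bid. Suppose that the total reserve decreases whenever a leader gives up its rent. Then a leader with idle capacity gains by raising its bid to the market price and selling the energy that the reserve no longer supplies. Having done so, it can be undercut, and competition resumes.

For the model of Section 2, which has a common price cap and a reserve owned by the ISO, Theorem 3.9 shows that this property is necessary and sufficient, when required at the points where the reserve is calm. It separates penalties that have the same limit for fixed bids. In certain large markets with zero costs and for small $\beta$, every equilibrium for $\|\lambda\|_2^2$ has price zero, while $\|\lambda\|_2$ admits an equilibrium at the price cap.

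We also address the effect of regularization on existence, left open in [8]. In a single market, our condition guarantees an equilibrium for every $\beta$. On two nodes, regularization can remove all equilibria.

Section 2 gives the model and discusses earlier work. Section 3 proves existence and the characterization. Section 4 applies them to norms, and Section 5 treats networks.

## 2. On the regularized market.

**2.1. The setting.** There are $N$ leaders. A *market* consists of a demand $d>0$, a cap $\bar p>0$, costs $\varphi_i\in[0,\bar p]$ and capacities $\bar g_i>0$, with

$$\sum_{i:\,\varphi_i<\bar p}\bar g_i\ge d. \tag{2.1}$$

Leader $i$ bids $(p_i,g_i)\in[\varphi_i,\bar p]\times[0,\bar g_i]$. Unserved demand costs $\bar p$ per unit. We add this deficit cost to the model of [8] because otherwise the multipliers are unbounded when the offers add up to exactly $d$.

We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and $\lambda^+$ for the positive part of $\lambda$. The vector $\lambda^{(i)}$ is $\lambda$ with its $i$th entry set to zero.

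A *penalty* is a convex function $h:\mathbb R^N\to\mathbb R$ that is nondecreasing on $\mathbb R^N_+$, with $h(0)=0$ and $h(\lambda)>0$ for $0\ne\lambda\ge0$. This covers [8, Assumption 4.1]. Only values on $\mathbb R^N_+$ matter, so we redefine $h$ elsewhere by $h(\lambda)=h(\lambda^+)$, which preserves convexity. A penalty is *separable* if $h(\lambda)=\sum_j\psi_j(\lambda_j)$, with $\psi_j(0)=0$.

**2.2. The ISO problem.** For $\beta\ge0$, the regularized dual problem is

$$\max\{\pi d-g^\top\lambda-\beta h(\lambda):\ \lambda\ge\pi\mathbf 1-p,\ \lambda\ge0,\ \pi\le\bar p\}.$$

With $h^*$ the Fenchel conjugate, its primal is

$$\begin{cases}\min & p^\top(q+\beta s)+\bar pz+\beta h^*(s)\\ \text{s.t.}& 0\le q\le g,\quad z\ge0,\\ &\mathbf 1^\top(q+\beta s)+z=d\qquad(\pi).\end{cases}\tag{2.2}$$

Here $q$ is the generation, $z$ the deficit and $\beta s$ the reserve, which is absent if $\beta=0$. The dispatch variable of [8] is $l=q+\beta s$. Following the interpretation in [8, §4.2], the reserve comes from outside the market, so leader $i$ earns $(\pi-\varphi_i)q_i$. Remark 3.10 discusses the alternative.

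At a solution, $s\in\partial h(\pi\mathbf 1-p)$. The total reserve is therefore governed by the one-sided derivatives of $h$ along $\mathbf 1$:

$$\sigma(\lambda):=\sup_{\delta>0}\frac{h(\lambda)-h(\lambda-\delta\mathbf 1)}{\delta},\qquad \hat\sigma(\lambda):=\lim_{\delta\downarrow0}\sigma(\lambda+\delta\mathbf 1).\tag{2.3}$$

By the chain rule, $\mathbf 1^\top\partial h(\lambda)=[\sigma(\lambda),\hat\sigma(\lambda)]$. Hence $(\pi,q)$ is part of a primal-dual solution if and only if

$$\pi\le\bar p,\quad 0\le q\le g,\quad q_j=g_j\text{ if }p_j<\pi,\quad q_j=0\text{ if }p_j>\pi,\tag{2.4}$$

$$d-\mathbf 1^\top q\ge\beta\sigma(\pi\mathbf 1-p),\tag{2.5}$$

$$d-\mathbf 1^\top q\le\beta\hat\sigma(\pi\mathbf 1-p)\quad\text{if }\pi<\bar p.\tag{2.6}$$

We call such a pair a *response*. At any response the price and all profits are nonnegative.

An *equilibrium* of the game $E_\beta$ consists of bids and a response such that no leader earns more with any bid of its own and any response to the resulting bids. This is the usual optimistic notion. The equilibrium is *overpriced* if no leader has $q_j>0$ and $p_j=\pi$. Leader $i$ *withholds* if $\varphi_i<\pi$ and $q_i<\bar g_i$.

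If $\beta=0$ and $\mathbf 1^\top q=d$, the smallest multiplier is $\max\{p_j:q_j>0\}$, because any multiplier satisfies (2.4) together with any primal solution.

**Example 2.1 (Two polyhedral penalties).** Take $N\ge2$ leaders with zero cost and unit capacity, $d<N$, and $\beta$ small.

For $h=\|\cdot\|_\infty$ we have $\sigma(\lambda)=1$ whenever $\lambda^+\ne0$. Let every leader bid $(0,(d-\beta)/N)$. At any positive price, the rivals and the reserve leave at most $(d-\beta)/N$ to a deviating leader. So $\pi=\bar p$ is an equilibrium price, with or without regularization.

For $h=\|\cdot\|_1$, the function $\sigma$ counts the positive rents. The analogous bids are $(0,d/N-\beta)$. If $\beta>0$ they are not an equilibrium, since a leader who bids $(\bar p,1)$ sells $\beta$ more at the same price. □

**2.3. On related results.** Noncompetitive equilibria of uniform-price auctions go back to Wilson [12]. For price-quantity bids, the equilibrium of Example 2.1 with $\beta=0$ is of the kind given in [13, Proposition 4].

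The idea that a change in the rules can remove such equilibria is also known. Kremer and Nyborg [5] change the rationing rule, and LiCalzi and Pavan [6] use an elastic quantity to limit them. The closest work is that of McAdams [9, 10], who splits a small cash reward among rationed bidders or lets the auctioneer adjust the quantity after the bidding. These papers study particular rules for a single good. Here the price remains a Lagrange multiplier, all penalties are classified, and network constraints are allowed in Section 5.

For price-only bids paid at the highest accepted bid, pure equilibria are described in [3] and shown to exist for any number of producers in [1, Theorem 7]. We borrow from [1] the idea of selecting the highest best response. There it suffices to respond to truthful bids. In our game a leader's bid changes the reserve at all higher prices, so we maximize over a larger set.

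For networks, nonexistence of equilibria is discussed in [4, 11]. Tang and Jain [11] also give conditions under which *some* equilibrium is efficient. Lin and Bitar [7] bound equilibrium markups for a parametric family of supply functions. Our network results concern all equilibria with price-quantity bids, and give exactly competitive prices when generators are small.

## 3. Regularizing with strategic leaders.

**3.1. A condition on the reserve.**

**Lemma 3.1 (Properties of the reserve).**

*(i) $\sigma(\lambda)=\sigma(\lambda^+)\ge0$, and $\sigma(\lambda)>0$ exactly when $\lambda^+\neq0$. Both $\sigma$ and $\hat\sigma$ are bounded on bounded sets.*

*(ii) $\sigma$ is lower semicontinuous, and $t\mapsto\sigma(\lambda+t\mathbf 1)$ is nondecreasing and left-continuous.*

*(iii) If $\lambda^k\to\lambda$ and $\delta>0$, then $\limsup_k\sigma(\lambda^k-\delta\mathbf 1)\le\sigma(\lambda)$.*

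*Proof.* Item (i) follows from (2.3), the identity $(\lambda-\delta\mathbf 1)^+=(\lambda^+-\delta\mathbf 1)^+$, and local Lipschitz continuity of $h$. For (ii), $\sigma$ is a supremum of continuous functions, and along $\mathbf 1$ it is the left derivative of a convex function. For (iii), convexity gives $\sigma(\lambda^k-\delta\mathbf 1)\le[h(\lambda^k)-h(\lambda^k-\delta\mathbf 1)]/\delta$. The limit of this quotient is at most $\sigma(\lambda)$. ∎

Call $\lambda$ *calm* if there is $L$ with $\sigma(\lambda-\delta\mathbf 1)\ge\sigma(\lambda)-L\delta$ for all $\delta\ge0$. Calmness depends only on $\lambda^+$. Since $\sigma\geq0$, it suffices to check small $\delta$.

**Definition 3.2 (Competitive penalty).** *A penalty is competitive if*

$$\sigma(\lambda^{(i)})<\sigma(\lambda)\quad\text{whenever }\lambda_i>0\text{ and }\lambda^{(i)}\text{ is calm.}\tag{3.1}$$

For $\ell_r$-norms and their powers every point is calm, because $\sigma$ is smooth on the nonnegative vectors with a given support. The qualifier is there to make the characterization exact for arbitrary penalties.

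We shall use twice the following consequence of Lebesgue's theorem on monotone functions. If $w:[0,\infty)\to[0,\infty)$ is nonincreasing, then for almost every $\delta_0>0$ there is $L$ such that

$$w(\delta_0+\delta)\ge w(\delta_0)-L\delta\quad\text{for all }\delta\ge0.\tag{3.2}$$

**Lemma 3.3 (Weak form of the condition).** *A competitive penalty satisfies*

$$\sigma(\lambda^{(i)})\le\sigma(\lambda)\quad\text{for all }\lambda\text{ and }i.\tag{3.3}$$

*Proof.* We may assume $\lambda_i>0$. By (3.2), the point $\lambda^{(i)}-\delta_0\mathbf 1$ is calm for arbitrarily small $\delta_0\in(0,\lambda_i)$. Its positive part is that of $(\lambda-\delta_0\mathbf 1)^{(i)}$. So (3.1) gives $\sigma(\lambda^{(i)}-\delta_0\mathbf 1)<\sigma(\lambda-\delta_0\mathbf 1)$. Let $\delta_0\downarrow0$ and use left-continuity. ∎

**3.2. Existence of equilibria.** For $t\in[\varphi_i,\bar p]$, define the demand left to leader $i$ when it has no rent, and the corresponding profit:

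$$D_i(t):=d-\sum_{j\ne i:\,p_j<t}g_j-\beta\sigma\big((t\mathbf 1-p)^{(i)}\big),\qquad v_i(t):=(t-\varphi_i)\min\{\bar g_i,D_i(t)\}.$$

Neither depends on the bid of $i$. The function $D_i$ is nonincreasing and left-continuous. Hence $v_i$ is upper semicontinuous and attains its maximum $V_i\ge0$.

If $(p^k,g^k,\beta_k)\to(p,g,\beta)$, Lemma 3.1(iii) shows that the corresponding functions satisfy

$$\liminf_k D_i^k(t-\delta)\ge D_i(t)\quad\text{for }0<\delta<t-\varphi_i.\tag{3.4}$$

Call a pair $(t,x)$ *admissible* if it satisfies (2.4) and (2.5) in place of $(\pi,q)$.

**Lemma 3.4 (Best responses).** *Let $\beta\ge0$.*

*(i) For each admissible $(t,x)$ there is a response $(\pi,q)\ge(t,x)$.*

*(ii) Leader $i$ has a bid and a response at which it earns at least $V_i$.*

*(iii) Under (3.3), no bid and response give it more than $V_i$.*

*Proof.* (i) Let $\pi$ be the largest number in $[t,\bar p]$ with $\sum_{p_j<\pi}g_j+\beta\sigma(\pi\mathbf 1-p)\le d$. It exists by left-continuity. If $\pi>t$, first raise $x_j$ to $g_j$ for all $j$ with $p_j<\pi$. Now $(\pi,x)$ is admissible.

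Increase the components with $p_j=\pi$ until (2.5) is tight or they all reach $g_j$. In the first case (2.6) holds because $\sigma\le\hat\sigma$. In the second it follows from the maximality of $\pi$. In particular, since $(0,0)$ is admissible, responses always exist.

(ii) We may assume $V_i=v_i(t)>0$. Let $i$ bid $(t,\bar g_i)$. Put $x_i=\min\{\bar g_i,D_i(t)\}$. For $j\ne i$, put $x_j=g_j$ if $p_j<t$ and $x_j=0$ otherwise. Then $(t,x)$ is admissible, and (i) applies.

(iii) If $q_i>0$, then $\pi\ge\varphi_i$. Relations (2.4), (2.5) and (3.3) give $q_i\le D_i(\pi)$. So the profit is at most $v_i(\pi)$. ∎

**Theorem 3.5 (Existence).** *If $h$ satisfies (3.3), in particular if it is competitive, then $E_\beta$ has an equilibrium for every market and every $\beta\ge0$.*

*Proof.* Fix $g=\bar g$. Let $\mathcal S$ be the set of triples $(p,t,x)$, with $p$ a vector of price bids and $t\ge0$, such that

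- (a) $(t,x)$ is admissible for $(p,\bar g)$;
- (b) $p_j\le\max\{\varphi_j,t\}$ for all $j$;
- (c) $v_j(\tau)\le(t-\varphi_j)x_j$ for all $j$ and all $\tau\in(\varphi_j,t]$.

This set is bounded and contains $(\varphi,0,0)$. Conditions (a) and (b) are closed, since $\sigma$ is lower semicontinuous. Condition (c) also passes to limits: apply it at $\tau-\delta$ along the sequence, use (3.4), and let $\delta\downarrow0$. So we can choose $(p,t,x)\in\mathcal S$ with $t$ maximal.

Suppose $V_i>(t-\varphi_i)x_i$ for some $i$. The right-hand side is nonnegative by (a). Thus $V_i=v_i(t')$ with $t'>\varphi_i$ and $D_i(t')>0$, and (c) forces $t'>t$. Replace $p_i$ by $t'$, and build $x'$ as in the proof of Lemma 3.4(ii).

The new triple satisfies (a) and (b). It satisfies (c) for $i$, because $v_i$ is unchanged and $(t'-\varphi_i)x_i'=V_i$. If $j\ne i$ and $\varphi_j<t'$, then $p_j<t'$ by (b). Hence $x_j'=\bar g_j$, and (c) holds for $j$. For the remaining $j$, condition (c) is void. This contradicts the maximality of $t$.

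Therefore $(t-\varphi_i)x_i\ge V_i$ for all $i$. A response $(\pi,q)\ge(t,x)$ gives each leader at least $V_i$, and is an equilibrium by Lemma 3.4(iii). ∎

**3.3. Prices at equilibrium.** Given a market, define

$$\gamma:=\min\Big\{d-\sum_{j\in J}\bar g_j:\ J\subset\{1,\dots,N\},\ \sum_{j\in J}\bar g_j<d\Big\}>0,\qquad M:=\sup_{[-\bar p,\bar p]^N}\hat\sigma.$$

Let $\pi^\circ$ be the least $t\in[0,\bar p]$ such that $\sum_{j\ne i:\,\varphi_j\le t}\bar g_j\ge d$ for every $i$, with $\pi^\circ=\bar p$ if there is none. This is the competitive price after the worst outage of one generator.

**Proposition 3.6 (Structure of equilibria).** *Let $h$ be competitive and $0<\beta<\gamma/M$. At every equilibrium of $E_\beta$:*

*(i) $q_j=\bar g_j$ whenever $p_j<\pi$;*

*(ii) $d-\mathbf 1^\top q\le\beta M$ and $\sum_{p_j=\pi}q_j\ge\gamma-\beta M>0$, so there is no overpricing;*

*(iii) at most one leader withholds, and $\pi\le\pi^\circ$.*

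*Proof.* Put $\lambda=\pi\mathbf 1-p$, and suppose $i$ withholds. By Lemma 3.4(ii), $v_i(\pi)\le(\pi-\varphi_i)q_i$, so $D_i(\pi)\le q_i$. On the other hand,

$$D_i(\pi)-q_i=\big[d-\mathbf 1^\top q-\beta\sigma(\lambda)\big]+\sum_{j\ne i:\,p_j=\pi}q_j+\beta\big[\sigma(\lambda)-\sigma(\lambda^{(i)})\big].\tag{3.5}$$

The three terms on the right are nonnegative, so all of them vanish.

(i) For this leader, let $\Delta(\delta)=\sigma(\lambda^{(i)})-\sigma(\lambda^{(i)}-\delta\mathbf 1)$. Then $D_i(\pi-\delta)\ge q_i+\beta\Delta(\delta)$. The right-hand side is below $\bar g_i$ for small $\delta$, by left-continuity. Lemma 3.4(ii) now gives

$$(\pi-\delta-\varphi_i)\big(q_i+\beta\Delta(\delta)\big)\le(\pi-\varphi_i)q_i.$$

Thus $\Delta(\delta)=O(\delta)$, and $\lambda^{(i)}$ is calm. Since the last term of (3.5) vanishes, (3.1) forces $\lambda_i\le0$. So no leader with $p_j<\pi$ withholds, which is (i).

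(ii) The bound $d-\mathbf 1^\top q\le\beta M$ follows from (2.6) if $\pi<\bar p$. It follows from the first term of (3.5) if someone withholds, and from (2.1) in the remaining case.

Let $J=\{j:p_j<\pi\}$. We have $\sum_J\bar g_j<d$. This is trivial if $J$ is empty, and otherwise follows from (i), (2.5) and $\sigma(\lambda)>0$. Consequently

$$\sum_{p_j=\pi}q_j=\mathbf 1^\top q-\sum_J\bar g_j\ge\gamma-\beta M.$$

(iii) By (ii) and the middle term of (3.5), a withholding leader is the only leader with $p_j=\pi$ and $q_j>0$. So there is at most one. Let $i$ be that leader if it exists, and any leader with $q_i>0$ otherwise. If $\pi>\pi^\circ$, then $\mathbf 1^\top q\ge q_i+\sum_{j\ne i:\,\varphi_j<\pi}\bar g_j>d$, contradicting (2.5). ∎

For the converse, we look for rents at which a leader cannot reduce the reserve, except slowly by lowering the price:

$$\sigma(\lambda-\delta\mathbf 1-ue_i)\ge\sigma(\lambda)-L\delta\quad\text{for all }\delta,u\ge0.\tag{3.6}$$

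**Lemma 3.7 (Failure of the condition).** *If $h$ is not competitive, then (3.6) holds for some $i$, some $L\geq0$, and some $\lambda\ge0$ with $\lambda_i>0$.*

*Proof.* Suppose first that (3.3) holds. Then there is $\lambda\ge0$ with $\lambda_i>0$, $\lambda^{(i)}$ calm and $\sigma(\lambda^{(i)})=\sigma(\lambda)$. Hence

$$\sigma(\lambda-\delta\mathbf 1-ue_i)\ge\sigma(\lambda^{(i)}-\delta\mathbf 1)\ge\sigma(\lambda)-L\delta.$$

Otherwise $\sigma(\xi)<\sigma(\xi^{(i)})$ for some $\xi\ge0$ and some $i$. Let

$$w(\delta)=\min_{u\ge0}\sigma(\xi-\delta\mathbf 1-ue_i).$$

The minimum is attained, as the expression is lower semicontinuous in $u$ and constant for $u\ge\xi_i$. The function $w$ is nonincreasing. By left-continuity, all small $\delta_0>0$ satisfy

$$w(\delta_0)\le\sigma(\xi)<\sigma(\xi^{(i)}-\delta_0\mathbf 1).$$

Choose such a $\delta_0$ for which (3.2) holds, and a minimizer $u_0$. Put $\lambda=(\xi-\delta_0\mathbf 1-u_0e_i)^+$. The strict inequality shows that $\lambda_i>0$. Finally, $\sigma(\lambda-\delta\mathbf 1-ue_i)\ge w(\delta_0+\delta)\ge\sigma(\lambda)-L\delta$. ∎

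**Proposition 3.8 (Equilibria at the cap).** *Let $\lambda\ge0$ have support $J$, and let (3.6) hold for all $i$ in a nonempty set $I\subset J$. Put*

$$\bar p=\|\lambda\|_\infty,\qquad p=\bar p\mathbf 1-\lambda,\qquad \varepsilon=\min_J\lambda_j,\qquad \eta=\varepsilon/(4\bar p).$$

*Consider a market with unit capacities, demand $d=|J|-\eta|I|$, and costs $0\le\varphi\le p$ with $\varphi_j=p_j$ outside $J\setminus I$. For all small $\beta$, the game $E_\beta$ has an equilibrium with price $\bar p$ in which every accepted bid is at most $\bar p-\varepsilon$.*

*Proof.* Let $\theta=1-\eta-\beta\sigma(\lambda)/|I|$. Take $\beta$ so small that $\theta\ge1-2\eta\ge\frac12\ge\beta L\bar p$. Let the price bids be $p$. Let $g=q$ equal $\theta$ on $I$, $1$ on $J\setminus I$, and $0$ elsewhere. Then $d-\mathbf 1^\top q=\beta\sigma(\lambda)$, so $(\bar p,q)$ is a response.

Leaders in $J\setminus I$ sell their capacity at the cap. Leaders outside $J$ have cost $\bar p$. Neither kind can gain.

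A leader $i\in I$ earns $\lambda_i\theta$. Suppose it bids the price $p_i+u$ and sells $q_i'>0$ at price $\bar p-\delta$. Then $u\geq0$ and $0\le\delta\le\lambda_i$.

If $\delta\ge\varepsilon$, it earns at most $\lambda_i-\varepsilon\le\lambda_i(1-2\eta)\le\lambda_i\theta$.

If $\delta<\varepsilon$, its rivals' offers are fully accepted. Then (2.5) and (3.6) give $q_i'\le\theta+\beta L\delta$, and the profit is at most

$$(\lambda_i-\delta)(\theta+\beta L\delta)\le\lambda_i\theta-\delta(\theta-\beta L\lambda_i)\le\lambda_i\theta.\qquad∎$$

**Theorem 3.9 (Penalties that prevent overpricing).** *For a penalty $h$ on $\mathbb R^N$, the following are equivalent.*

*(a) $h$ is competitive.*

*(b) In every market, for all sufficiently small $\beta>0$, no equilibrium of $E_\beta$ is overpriced.*

*(c) In every market, each accumulation point of equilibria of $E_\beta$ as $\beta\downarrow0$ is an equilibrium of $E_0$ whose price is the smallest multiplier for its bids.*

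*When these hold, such equilibria and accumulation points exist.*

*Proof.* Assume (a). Proposition 3.6 gives (b). Theorem 3.5 and compactness give the last assertion.

For (c), let $(p,g,\pi,q)$ be a limit of equilibria with $\beta_k\downarrow0$. Condition (2.4) passes to the limit. Proposition 3.6(ii) gives $\mathbf 1^\top q=d$ and $\sum_{p_j=\pi}q_j\ge\gamma$. So $(\pi,q)$ is a response and $\pi$ is the smallest multiplier.

For $t\in(\varphi_i,\bar p]$ and small $\delta$, leader $i$ earns at least $v_i^k(t-\delta)$ in the $k$th equilibrium. By (3.4), letting $k\to\infty$ and then $\delta\downarrow0$, it earns at least $v_i(t)$ in the limit. By Lemma 3.4(iii), the limit is an equilibrium.

If (a) fails, Lemma 3.7 and Proposition 3.8 give a market violating (b). The limit of those equilibria has $\mathbf 1^\top q=d$ and price $\bar p$, while its smallest multiplier is $\bar p-\varepsilon$. So (c) fails too. ∎

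**Remark 3.10 (On the market rules).** Two features of the model cannot simply be dropped.

First, suppose leaders are paid for the reserve as well, so that they earn $(\pi-\varphi_i)l_i$, as a literal reading of the objective in [8] would have it. Then every penalty allows overpricing. Take $\varphi_1=0$, $\bar g_1=d$, and all other costs equal to $\bar p$. Since $\sigma(\bar pe_1)e_1\in\partial h(\bar pe_1)$, leader 1 can bid $(0,d-\beta\sigma(\bar pe_1))$ and collect $\bar pd$, the largest possible profit.

Second, individual caps can prevent a leader from giving up its rent. If price bids are capped at cost, Proposition 3.8 with $I=J$ needs (3.6) only for $u=0$. This holds at almost every positive multiple of $\mathbf 1$, so again every penalty fails. □

## 4. Illustration for norms and their powers.

**4.1. The $\ell_r$ family.**

**Corollary 4.1 (Standard penalties).** *Every separable penalty is competitive, including $\|\cdot\|_r^r$ for $1\le r<\infty$. The norm $\|\cdot\|_r$ is not competitive if $1<r<\infty$ and $N\ge3$, or if $r=\infty$ and $N\ge2$.*

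*Proof.* In the separable case, $\sigma(\lambda)-\sigma(\lambda^{(i)})$ is the left derivative of $\psi_i$ at $\lambda_i$. It is positive when $\lambda_i>0$.

For $r=\infty$, we have $\sigma(\mathbf 1)=\sigma(\mathbf 1^{(1)})=1$. For $1<r<\infty$ and $0\neq\lambda\ge0$,

$$\sigma(\lambda)=\sum_j\lambda_j^{r-1}\big/\|\lambda\|_r^{r-1}.$$

At $\lambda=(t,1,1,0,\dots,0)$ this tends to $1$ as $t\to\infty$, whereas $\sigma(\lambda^{(1)})=2^{1/r}>1$. ∎

The failure can be as large as the whole price range, even when no generator is indispensable.

**Theorem 4.2 (Large markets).** *Let $1<r\le\infty$. There is $c_r>0$ such that, for all large $N$, some market with zero costs, unit capacities, $\bar p=1$ and $d\le(1-c_r)N$ has the following properties.*

*(i) With $h=\|\cdot\|_r$, there is an equilibrium with price $1$ for all small $\beta$.*

*(ii) With any competitive penalty, every equilibrium has price $0$ for all small $\beta>0$.*

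*Proof.* For large $N$ we have $d\le N-1$, so $\pi^\circ=0$ and (ii) follows from Proposition 3.6. For (i) we apply Proposition 3.8.

If $r=\infty$, take $\lambda=\mathbf 1$, $I=\{1,\dots,N\}$ and $L=1$. This gives $d=3N/4$.

If $r<\infty$, put $\varepsilon=(r-1)/(2r)$, $k=\lfloor\varepsilon^rN/2\rfloor\geq1$ and $n=N-k$. Note that $k\le n\varepsilon^r$. Let $\lambda$ equal $1$ on a set $I$ of size $k$, and $\varepsilon$ elsewhere. If one entry in $I$ is replaced by $t\in[0,1]$, the value of $\sigma$ is

$$f(t)=\frac{X+t^{r-1}}{(Y+t^r)^{2\varepsilon}},\qquad X=k-1+n\varepsilon^{r-1},\quad Y=k-1+n\varepsilon^r.$$

For $t>0$, the derivative $f'(t)$ has the sign of $Y-tX$. So $f$ attains its minimum at an endpoint. Since $Y+1\le2n\varepsilon^r\le2\varepsilon X$,

$$\ln\frac{f(1)}{f(0)}=\ln\Big(1+\frac1X\Big)-2\varepsilon\ln\Big(1+\frac1Y\Big)\le\frac1X-\frac{2\varepsilon}{Y+1}\le0.$$

Hence $f(t)\ge f(1)=\sigma(\lambda)$ on $[0,1]$.

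Lowering the other entries by $\delta\le\varepsilon/2$ changes $X$ and $Y$ by $O(\delta)$ and keeps $Y$ away from zero. It therefore changes $f$ by $O(\delta)$, uniformly in $t$. This proves (3.6) for $\delta\le\varepsilon/2$, and then for all $\delta$ after enlarging $L$. Proposition 3.8 applies with $\varphi=0$ and $d=N-\varepsilon k/4$. ∎

**4.2. Markets with loss factors.** Suppose a fraction $a_j\in(0,1]$ of the energy injected at the location of $j$ reaches the consumers. The balance in (2.2) becomes $a^\top(q+\beta s)+z=d$. Leader $j$ is paid $a_j\pi$ and may bid up to $a_j\bar p$.

Measuring quantities and prices per delivered unit turns this into the game of Section 2 with the penalty $h_a(\xi)=h(a_1\xi_1,\dots,a_N\xi_N)$. By Theorem 3.9, $h$ prevents overpricing for all loss factors exactly when every $h_a$ is competitive.

**Theorem 4.3 (Characterization of weighted $\ell_1$-norms).** *Let the penalty $h$ agree with a norm on $\mathbb R^N_+$. Then $h_a$ is competitive for all $a\in(0,1]^N$ if and only if $h(\lambda)=\sum_jh(e_j)\lambda_j$ on $\mathbb R^N_+$.*

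*Proof.* Sufficiency follows from Corollary 4.1. For necessity, fix $\lambda\ge0$, $s\in\partial h(\lambda)$, and $j$ with $\lambda_j>0$. Let $\sigma_a$ be the function (2.3) for $h_a$, and put $\xi_i=\lambda_i/a_i$.

Apply (3.3) to remove all entries but the $j$th, and then use the subgradient inequality:

$$a_jh(e_j)=\sigma_a(\xi_je_j)\le\sigma_a(\xi)=\sup_{\delta>0}\frac{h(\lambda)-h(\lambda-\delta a)}\delta\le a^\top s.$$

Letting $a\to e_j$ gives $s_j\ge h(e_j)$. By positive homogeneity, $h(\lambda)=s^\top\lambda\ge\sum_jh(e_j)\lambda_j$. The reverse inequality is the triangle inequality. ∎

## 5. Bidding over a network.

**5.1. A general lower level.** Let $h$ be separable, and replace (2.2) by

$$\begin{cases}\min & p^\top(q+\beta s)+c^\top y+\beta h^*(s)\\ \text{s.t.}&0\le q\le g,\quad y\ge0,\\ &A(q+\beta s)+By=b\qquad(\mu\in\mathbb R^m).\end{cases}\tag{5.1}$$

Leader $i$ is paid $\pi_i=a_i^\top\mu$, where $a_i$ now denotes the $i$th column of $A$. Responses are primal-dual solutions. Equilibria and withholding are defined as before, with $\pi_i$ in place of $\pi$.

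We assume that $c\ge0$ and that $By=b$ has a nonnegative solution. We also assume that each $a_i$ is a column of $B$ with cost $\bar p$, representing deficit. Thus $\pi_i\le\bar p$. In a DC network, the rows are the energy balance and the line limits, and $y$ contains the deficits and the slacks of the lines.

Responses always exist. Indeed, for fixed rents $\lambda\in[0,\bar p]^N$ the dual is a feasible, bounded linear program whose value is continuous in $\lambda$. So the dual has a solution, and its optimality conditions provide $(q,s,y)$.

**Lemma 5.1 (Positive rent implies full output).** *Every equilibrium with $\beta>0$ satisfies*

$$p_i<\pi_i\ \Longrightarrow\ q_i=\bar g_i.\tag{5.2}$$

*Every accumulation point $(p,g,q,y,\mu)$ of equilibria as $\beta\downarrow0$ is an equilibrium for $\beta=0$ and satisfies (5.2).*

*Proof.* Suppose $p_i<\pi_i$ and $q_i=g_i<\bar g_i$. Then $s_i\in\partial\psi_i(\pi_i-p_i)$ is positive. Choose $0<\tau\le\min\{\beta s_i,\bar g_i-g_i\}$. We have $0\in\partial\psi_i(0)$, and $\partial\psi_i$ maps intervals onto intervals. So $s_i-\tau/\beta\in\partial\psi_i(u)$ for some $u\in[0,\pi_i-p_i]$.

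After the bid $(\pi_i-u,g_i+\tau)$, moving $\tau$ units from the reserve to $q_i$ gives a response with the same $\mu$. The deviation is profitable, which proves (5.2).

The optimality conditions and (5.2) pass to the limit, because $s$ stays bounded. Suppose that at the limit, leader $i$ has a profitable deviation with response $(q',y',\mu')$. Choose $t\in(\varphi_i,\pi_i')$ with $(t-\varphi_i)q_i'>(\pi_i-\varphi_i)q_i$. Let $i$ bid $(t,\bar g_i)$ against the $k$th equilibrium, and let $\tilde q^k_i$ be its output in a response. Put

$$C=b^\top\mu'-\sum_{j\ne i}(\pi_j'-p_j)^+g_j.$$

Dualizing the equality constraint with $\mu'$ and using Fenchel's inequality shows that the ISO's optimal value is at least $C+(t-\pi_i')\tilde q_i^k+o(1)$.

For an upper bound, take $(q',y')$ with $s=0$, and move any excess of $q_j'$ over the current offers to the deficit variables. This feasible point costs $C+(t-\pi_i')q_i'+o(1)$.

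Hence $\liminf_k\tilde q_i^k\ge q_i'>0$. A dispatched leader is paid at least its bid, so the deviation is profitable for large $k$, a contradiction. ∎

**5.2. Unique multipliers and few withholding leaders.** Call the network *nondegenerate at $\beta$* if, at every point of

$$\{(l,y):\ Al+By=b,\ 0\le l\le\bar g+\beta\mathbf 1,\ y\ge0\},$$

the columns of the variables strictly between their bounds span $\mathbb R^m$. This condition concerns the true capacities. The leaders remain free to create degeneracy through their bids, as in Example 2.1.

Nondegeneracy at $0$ holds unless $b$ lies in a finite union of proper affine subspaces. It implies nondegeneracy at all small $\beta$, because each degenerate choice of active bounds is feasible on a closed interval of values of $\beta$ that excludes $0$.

**Theorem 5.2 (Equilibria on networks).** *Consider either*

*(a) an accumulation point of equilibria as the parameter vanishes, for a separable penalty, in which case we put $\beta=0$; or*

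*(b) an equilibrium for $h=\|\cdot\|_1$ and $\beta>0$.*

*Suppose the network is nondegenerate at $\beta$. Then $\mu$ is the only multiplier for the bids $(p,g)$, and also the only one for $(p,\bar g)$.*

*Moreover, let $Z$ be the span of the columns of $B$ whose variables are positive, and let $m'=m-\dim Z$. At most $2m'$ leaders withhold in case (a), and at most $m'$ in case (b).*

In a DC network, $m'$ is at most one plus the number of congested lines.

*Proof.* In both cases, (5.1) is a linear program in $y$ and $l=q+\beta s$, with bounds $0\le l\le g+\beta\mathbf 1$.

Suppose $(l',y',\mu')$ satisfies its optimality conditions, except that the bounds and complementarity condition for $l_i'$ are replaced by $0\le l_i'\le\bar g_i+\beta$. Then

$$(\pi_i'-\varphi_i)\min\{l_i',\bar g_i\}\le(\pi_i-\varphi_i)q_i.\tag{5.3}$$

This is trivial if $\pi_i'<\varphi_i$. Otherwise the bid $(\pi_i',\bar g_i)$ has a response that pays the left-hand side.

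*Uniqueness.* By (5.2), $(l,y,\mu)$ is also a primal-dual solution for $(p,\bar g)$. There the multiplier is unique by nondegeneracy.

Let $\mu'$ be a multiplier for $(p,g)$. If $0<l_j<\bar g_j+\beta$, then $\pi_j=p_j\le\pi_j'$, while (5.3) with $(l',y')=(l,y)$ gives $\pi_j'\le\pi_j$. So $\mu'-\mu$ is orthogonal to these columns $a_j$. By complementarity it is also orthogonal to $Z$. Nondegeneracy gives $\mu'=\mu$.

*Counting.* Assign *moves* to each variable with zero reduced cost in the program for $(p,g)$. Its column is a move if the variable can be increased within its bounds. The negative of its column is a move if it can be decreased.

If $\nu^\top v\le0$ for every move $v$, then $\mu+\tau\nu$ is a multiplier for small $\tau>0$, so $\nu=0$. Hence the moves positively span $\mathbb R^m$.

Let $i$ withhold. By (5.3), $l_i=q_i<\bar g_i$. Let $K_i\supset Z$ be the cone generated by the moves of all variables other than $l_i$. Then

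$$-a_i\notin K_i.\tag{5.4}$$

Otherwise $l_i$ could be increased slightly with $\mu$ unchanged, contradicting (5.3).

By Steinitz's theorem, a finite set that positively spans a space of dimension $m'$ contains at most $2m'$ vectors that still do; see [2]. Apply this to the moves in $\mathbb R^m/Z$. By (5.4), each withholding leader owns one of the selected moves. So there are at most $2m'$ such leaders.

In case (b), Farkas' lemma and (5.4) give a vector $\nu^i$ that is nonpositive on $K_i$ and has $a_i^\top\nu^i<0$. If $l_i=0$, this nonzero vector would be nonpositive on all moves, which is impossible. Thus $0<l_i=q_i<g_i+\beta$, and both $\pm a_i$ are moves.

This holds for each withholding leader. So $\nu^i$ is orthogonal to $Z$ and to the columns of the other withholding leaders, but not to $a_i$. The vectors $\nu^i$ are therefore linearly independent in $Z^\perp$, which has dimension $m'$. ∎

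The *competitive program* is (5.1) with $p=\varphi$, $g=\bar g$ and $\beta=0$. Under nondegeneracy at $0$ it has a unique multiplier $\mu^*$. Its value is then affine in the right-hand side near $b$. Hence there is $R>0$ such that $\mu^*$ is the only multiplier for every right-hand side within distance $R$ of $b$. Put $G=\max_i\bar g_i\|a_i\|$.

**Corollary 5.3 (Exactly competitive prices).** *Suppose the network is nondegenerate at $0$ and at $\beta$. In case (a) of Theorem 5.2, $\mu=\mu^*$ if $2mG\le R$. For the $\ell_1$-penalty with $\beta>0$, if*

$$mG+\beta\sum_i\|a_i\|\le R,$$

*then truthful bidding is an equilibrium, and every equilibrium has $\mu=\mu^*$.*

*Proof.* Put $\tilde l_j=\bar g_j$ if $\varphi_j<\pi_j$, and $\tilde l_j=\min\{l_j,\bar g_j\}$ otherwise. Then $(\tilde l,y,\mu)$ solves the competitive program with right-hand side $b+A(\tilde l-l)$. We have $|\tilde l_j-l_j|\le\bar g_j$ for withholding leaders, and $|\tilde l_j-l_j|\le\beta$ for the others. By Theorem 5.2, the new right-hand side is within distance $R$ of $b$. So $\mu=\mu^*$.

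If all leaders but $i$ bid truthfully, the same construction applies to any response, with $i$ as the only exceptional index. So the multiplier is $\mu^*$ whatever $i$ bids. Leader $i$ then earns at most $(a_i^\top\mu^*-\varphi_i)^+\bar g_i$, which truthful bidding achieves. ∎

Replicating every leader $n$ times and replacing $b$ by $nb$ multiplies $R$ by $n$, and leaves $m$ and $G$ unchanged. For almost every $b$, the corollary therefore applies to every sufficiently large replica once $\beta$ is small.

For small markets, Theorem 3.5 does not extend to networks. The undercutting argument below is similar to that of [11, Example 1].

**Example 5.4 (Regularization can destroy existence).** Two nodes are joined by a line of capacity $1/4$. Each has demand $1$ and one leader with cost $0$ and capacity $2$. The cap is $1$.

For $\beta=0$, the bids $(0,1)$ with both prices equal to $1$ form an equilibrium. To earn more than $1$, a leader must export. It then displaces its rival, so the price at the importing node is at most $0$, and its own price is no higher.

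Now let $\beta>0$ and let $h$ be separable. Each leader can secure $3/4$ by bidding $(1,2)$. So an equilibrium would have $\pi_i>0$ and $3/4\le q_i\le5/4$. By (5.2), $p_i=\pi_i$ for both leaders.

If the prices differ, the leader with the lower price gains by bidding the higher one. If they are equal, some leader has $q_i\le1$. It can offer its capacity at the same price and sell $5/4$, leaving $3/4$ to its rival. Hence there is no equilibrium. □

## Concluding Remarks.

Penalties that select the same price for fixed bids can lead to opposite prices at equilibrium. In a single market with a common cap and a reserve owned by the ISO, what matters is whether giving up a rent reduces the total reserve. The $\ell_1$-penalty has this property and keeps the lower level a linear program, since it simply adds a reserve of size $\beta$ to every offer. The $\ell_\infty$-penalty, used in the experiments of [8], does not have it.

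Our results concern exact equilibria in pure strategies. The gain that breaks an overpriced equilibrium can be as small as order $\beta$, so they do not apply to approximate equilibria with a fixed tolerance. Mixed equilibria and bids with several blocks remain to be studied.

## References.

[1] I. Caragiannis, Z. Jiang, and S. Skoulakis. *Rethinking Pricing in Energy Markets: Pay-as-Bid vs Pay-as-Clear*. arXiv:2507.06035. 2025.

[2] C. Davis. "Theory of positive linear dependence". In: *American Journal of Mathematics* 76 (1954), pp. 733–746.

[3] N. Fabra, N.-H. von der Fehr, and D. Harbord. "Designing electricity auctions". In: *RAND Journal of Economics* 37.1 (2006), pp. 23–46.

[4] X. Hu and D. Ralph. "Using EPECs to model bilevel games in restructured electricity markets with locational prices". In: *Operations Research* 55.5 (2007), pp. 809–827.

[5] I. Kremer and K. G. Nyborg. "Divisible-good auctions: the role of allocation rules". In: *RAND Journal of Economics* 35.1 (2004), pp. 147–159.

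[6] M. LiCalzi and A. Pavan. "Tilting the supply schedule to enhance competition in uniform-price auctions". In: *European Economic Review* 49 (2005), pp. 227–250.

[7] W. Lin and E. Bitar. *A Structural Characterization of Market Power in Electric Power Networks*. arXiv:1709.09302. 2017.

[8] J. P. Luna, C. Sagastizábal, J. Filiberti, S. A. Gabriel, and M. V. Solodov. "Regularized equilibrium problems with equilibrium constraints with application to energy markets". In: *SIAM Journal on Optimization* 33 (2023).

[9] D. McAdams. *Modifying the Uniform-Price Auction to Eliminate 'Collusive-Seeming Equilibria'*. Working paper. 2002.

[10] D. McAdams. "Adjustable supply in uniform price auctions: non-commitment as a strategic tool". In: *Economics Letters* 95 (2007), pp. 48–53.

[11] W. Tang and R. Jain. *A Nash Equilibrium Need Not Exist in the Locational Marginal Pricing Mechanism*. arXiv:1310.4282. 2013.

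[12] R. Wilson. "Auctions of shares". In: *Quarterly Journal of Economics* 93 (1979), pp. 675–689.

[13] D. Zhao, A. Botterud, and M. Ilic. "Uniform pricing vs pay as bid in 100%-renewables electricity markets: a game-theoretical analysis". In: *Proceedings of ACM e-Energy* (2023). arXiv:2305.12309.
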